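# Zeta functions of divergences do not determine the learning coefficient of quantum singular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian generalization error of a realizable classical singular model is asymptotically $\lambda/n$, where $\lambda$ is read off from a pole of a zeta function. Yano, Maeda and Yamamoto asked for a similar description of the coefficient $\Lambda$ that governs Bayesian quantum state estimation. We study this question for realizable analytic models of full-rank states under a fixed tomographically complete measurement. We prove that the prior, the Kullback–Leibler divergence and the quantum relative entropy determine $\Lambda$ for all such models if and only if the classical and Bogoliubov Fisher metrics are proportional at the true state. In general, we confine $\Lambda$ to an explicit interval by two quadratic inequalities. For every rational $\lambda\ge1/2$, both are attained up to an absolute constant factor by models with identical divergences. For such a fixed $\lambda$ and random Pauli measurements on the maximally mixed state of $N$ qubits, two of these models have $\Lambda/\lambda\to3$ and $\Lambda/\lambda\sim3^N$, the extreme values possible. For locally Haar-random measurements, a gap of order $3^N$ occurs even when all unitarily invariant divergences from the true state agree.

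## I. Introduction

A learning curve describes how the error of an estimate decreases with the sample size $n$. For a regular model with $d$ parameters that contains the true distribution, the Bayesian generalization error is asymptotically $d/(2n)$. Mixtures and neural networks are not regular, and counting their parameters gives the wrong answer. Watanabe's singular learning theory [1, 2] replaces $d/2$ by the real log canonical threshold (RLCT) $\lambda$, which depends only on the prior and on the Kullback–Leibler (KL) divergence $K(\theta)$ from the truth. A statistical problem thus becomes the study of one analytic function.

Yano, Maeda and Yamamoto [3] brought this theory to quantum state estimation, where two divergences appear. The KL divergence $K$ of the measurement outcomes drives the posterior, while the quantum relative entropy $K^Q$ scores the estimate. They resolved the singularities of both simultaneously and interpreted their ratio $r_{CQ}$ as the penalty of the measurement. They left it open to characterize the resulting learning coefficient through zeta functions and algebraic geometry [3, Sec. V].

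In this paper we determine how much the two divergences reveal about this coefficient, which we call $\Lambda$. We work with realizable full-rank models, and everything is expressed through the operator $R$ that compares the quantum and classical Fisher metrics at the true state. If $R$ is a scalar $r$, then $\Lambda=r\lambda$. For every other $R$, there are models with the same prior, the same $K$ and the same $K^Q$ but different $\Lambda$. Our main results are upper and lower bounds on $\Lambda$ in terms of $\lambda$, $r_{CQ}$ and the spectrum of $R$, together with a construction that matches them up to an absolute constant for rational $\lambda\ge1/2$.

For regular models, the trace formula involving both Fisher matrices appears in [4], and Komaki [5] studied the classical problem with different data and target distributions. For singular models, the closest work we know is that of Yamazaki et al. [6], who bound the error under covariate shift through the largest density ratio. Its analog here is the elementary bound (5) below. Kariya [7] exhibits classical models that share the RLCT, its multiplicity and the singular fluctuation but differ at higher order. Our models differ at the leading order. The shrinkage caused by an amplitude multiplying an unknown direction, which our construction exploits, was studied by Watanabe and Amari [8]. The renormalized posterior and its integration-by-parts identities are due to Watanabe [1, 2].

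Section II fixes the setting, and Section III states the results with proof sketches. Section IV treats many-qubit examples, and Section V lists open questions. Appendix A gives the assumptions, Appendix B the tools, and Appendix C the complete proofs.

## II. Preliminaries

### A. Bayesian quantum state estimation

Fix a full-rank state $\rho$ on a finite-dimensional Hilbert space and a tomographically complete measurement. Let $P_\sigma$ be the outcome law in the state $\sigma$. We observe $n$ independent samples from $P_\rho$.

A *model* consists of a compact parameter set $\Theta$, a prior $\pi$, and an analytic family $\sigma(\theta)$ of full-rank states that contains $\rho$ (Definition A.1). We write $\mathbb E_\theta$ for the posterior mean and $\sigma_B=\mathbb E_\theta[\sigma(\theta)]$. The *learning coefficient* is
$$\Lambda=\lim_{n\to\infty}n\,\mathbb E_{X^n}\big[D(\rho\|\sigma_B)\big].$$
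It is the coefficient of $1/n$ in the expected quantum generalization loss of [3].

Let $V$ be the space of traceless Hermitian matrices, with the classical Fisher inner product
$$v\cdot w=\int\frac{dP_v}{dP_\rho}\frac{dP_w}{dP_\rho}\,dP_\rho .$$
There is a symmetric operator $R$ on $V$ such that
$$\mathrm{KL}(P_\rho\|P_{\rho+v})=\tfrac12|v|^2+O(|v|^3),\qquad D(\rho\|\rho+v)=\tfrac12v\cdot Rv+O(|v|^3).\tag{1}$$
The form $v\cdot Rv$ is the Bogoliubov Fisher metric. We list the eigenvalues $r_i$ of $R$ with multiplicity and call the extreme ones $r_{\min}$ and $r_{\max}$. They depend on $\rho$ and the measurement, but not on the model. Data processing gives $r_{\min}\ge1$.

### B. Zeta functions

Put $K(\theta)=\mathrm{KL}(P_\rho\|P_{\sigma(\theta)})$ and $K^Q(\theta)=D(\rho\|\sigma(\theta))$. Their joint zeta function is
$$\zeta(z,w)=\int_\Theta K(\theta)^zK^Q(\theta)^w\pi(\theta)\,d\theta ,$$
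and $-\lambda$ is the largest pole of $\zeta(z,0)$. We define the *measurement penalty* by
$$r=\lim_{n\to\infty}\frac{\mathbb E_{X^n}\mathbb E_\theta[K^Q]}{\mathbb E_{X^n}\mathbb E_\theta[K]}.\tag{2}$$
This is a sample-averaged version of $r_{CQ}$ in [3]. If $K^Q$ is a constant multiple of $K$, both equal that constant.

## III. Main results

### A. Asymptotic behavior of the generalization loss

When the prior law of $\sigma(\theta)-\rho$ is magnified around the origin and renormalized, it converges to a measure $\mu$ on $V$ that is homogeneous of degree $2\lambda$ (Lemma B.1). We call $\mu$ the *tangent measure*. For a standard Gaussian vector $\xi\in V$, put
$$\langle f\rangle=\frac{\int f(v)e^{\xi\cdot v-|v|^2/2}\,d\mu(v)}{\int e^{\xi\cdot v-|v|^2/2}\,d\mu(v)},\qquad \bar v=\langle v\rangle,$$
$$M=\mathbb E[\bar v\bar v^T],\qquad S=\mathbb E\langle vv^T\rangle-M.$$
This is Watanabe's renormalized posterior, written in the space of states.

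**Theorem III.1 (Limit formula).** *For every model, the limits $\Lambda$ and $r$ exist, and*
$$\Lambda=\tfrac12\operatorname{Tr}(RM),\qquad \operatorname{Tr}\big[(R-r)(M+S)\big]=0,\tag{3}$$
$$\operatorname{Tr}M=2\lambda,\qquad S=\mathbb E[\xi\bar v^T].\tag{4}$$
*In particular,*
$$r_{\min}\lambda\le\Lambda\le r_{\max}\lambda.\tag{5}$$

*Proof sketch.* The posterior moments of $\sqrt n(\sigma(\theta)-\rho)$ converge in law and are uniformly integrable, so (1) gives (3). Integration by parts gives (4). See Appendix C.1. ∎

The resolution of singularities therefore does determine $\Lambda$, provided that one records the directions from which the model approaches $\rho$. The functions $K$ and $K^Q$ discard most of this information.

*Remark.* We do not use the expansions of [3], because their term $\nu^Q$ needs a correction for noncommuting models. For a regular realizable model, (3) gives $\frac12\operatorname{Tr}(J^QJ^{-1})$ in their notation, whereas [3, Theorem III.2] gives $\operatorname{Tr}(J^QJ^{-1})-\frac12\operatorname{Tr}(I^QJ^{-1})$. Consider a qubit with eigenvalues $1-\epsilon$ and $\epsilon$ whose leading eigenvector is $(\cos\theta,\sin\theta)$. With $L=\log((1-\epsilon)/\epsilon)$, one has $J^Q=2(1-2\epsilon)L$ and $I^Q=L^2$. The expression in [3] is then negative for $L>4$, which is impossible for a relative entropy. The regular model simulated in [3] has $L\approx5.3$. Since $\nu^Q$ cancels between the generalization and training losses, this does not contradict the unbiasedness of their criterion QWAIC.

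### B. Bounds on the learning coefficient

By (3), $r$ lies in $[r_{\min},r_{\max}]$. If $r$ is an endpoint, then $M$ is supported on the corresponding eigenspace and $\Lambda=r\lambda$. Otherwise, define
$$H_-=\sum_{i:\,r_i>r}\frac{(r_i-r)^2}{r_i-r_{\min}},\qquad H_+=\sum_{i:\,r_i<r}\frac{(r-r_i)^2}{r_{\max}-r_i}.$$

**Theorem III.2 (Bounds).** *Every model with RLCT $\lambda$ and penalty $r\in(r_{\min},r_{\max})$ satisfies*
$$2(r\lambda-\Lambda)^2\le H_-\,(\Lambda-r_{\min}\lambda)\quad\text{if }\Lambda\le r\lambda,\tag{6}$$
$$2(\Lambda-r\lambda)^2\le H_+\,(r_{\max}\lambda-\Lambda)\quad\text{if }\Lambda\ge r\lambda.\tag{7}$$

*Proof sketch.* By (3), a deviation of $\Lambda$ from $r\lambda$ must be balanced by the posterior covariance $S$. By (4), $S_{ii}\le\sqrt{M_{ii}}$, and the total $\operatorname{Tr}M$ is fixed. See Appendix C.2. ∎

These inequalities define an interval around $r\lambda$. The next theorem shows that it is optimal up to a constant factor in $H_\pm$, even when $K^Q$ is exactly proportional to $K$.

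### C. Models with identical divergences

Let $d_*$ be the smallest multiplicity of an eigenvalue of $R$.

**Theorem III.3 (Sharpness).** *There are absolute constants $c,C>0$ with the following property. Let $\lambda\ge1/2$ be rational, let $r_{\min}<r<r_{\max}$, and put*
$$\kappa=\max\{c,\ 1-C\lambda^{-1/2}-2/d_*\}.$$
*Then there are two models with the same parameter set, the same prior and the same function $K$, both with RLCT $\lambda$ and $K^Q=rK$, whose coefficients satisfy $\Lambda_-<r\lambda<\Lambda_+$ and*
$$2(r\lambda-\Lambda_-)^2\ge\kappa H_-(\Lambda_--r_{\min}\lambda),\qquad 2(\Lambda_+-r\lambda)^2\ge\kappa H_+(r_{\max}\lambda-\Lambda_+).\tag{8}$$
*Moreover, every number in $[\Lambda_-,\Lambda_+]$ is the coefficient of a model with the same $\zeta(z,w)$.*

*Proof sketch.* The model leaves $\rho$ along a fixed extreme eigenvector of $R$, plus an unknown direction in each eigenspace on the other side of $r$. The unknown components contribute fully to $K$ and $K^Q$, but they partly cancel in the Bayesian mean. We choose their sizes to saturate the Cauchy–Schwarz inequality behind Theorem III.2. The main estimate is a dimension-free concentration bound for the posterior amplitude. See Appendices C.3 and C.4. ∎

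In particular, $\kappa\to1$ as $\lambda,d_*\to\infty$, uniformly in $r$ and in the eigenvalues. Combining (5) with Theorem III.3 decides when a description through the divergences is possible.

**Corollary III.4.** *Fix a full-rank $\rho$ and a tomographically complete measurement. The following are equivalent.*

1. *The zeta function $\zeta(z,w)$ determines $\Lambda$ for all models.*
2. *The data $(\Theta,\pi,K,K^Q)$ determine $\Lambda$ for all models.*
3. *The operator $R$ is a scalar $r$.*

*In that case $\Lambda=r\lambda$.*

## IV. Concrete examples

In this section, $\rho=I/2^N$ is the maximally mixed state of $N$ qubits, so that $v\cdot Rv=2^N\operatorname{Tr}v^2$.

**Example IV.1 (Global Clifford measurements).** The 2-design property gives $|v|^2=2^N\operatorname{Tr}v^2/(2^N+1)$. Hence $R=2^N+1$, and $\Lambda=(2^N+1)\lambda$ for every model. For $N=1$ this is the random Pauli measurement, so the one-qubit examples of [3] with $\rho=I/2$ cannot show the ambiguity.

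**Example IV.2 (Random Pauli measurements).** The Pauli strings are orthogonal in both metrics, and a string $P$ of weight $w$ has $|P/2^N|^2=3^{-w}$. This is the factor familiar from classical shadows [9]. Thus $R$ has eigenvalues $3^w$ with multiplicities $\binom Nw3^w$, for $1\le w\le N$. In particular, $d_*=3N$ and $3\le\Lambda/\lambda\le3^N$.

Take $N\ge5$ and $r=2^N$. The strings of weight $N$ give $H_-\ge(3^N-2^N)^2$. For $w=\lfloor N/2\rfloor$ we have $3^w\le2^{N-1}$, so
$$H_+\ge\frac{2^N3^{(N-1)/2}}{N+1}\cdot\frac{4^{N-1}}{3^N}\ge c\,(9/2)^N,$$
because $8/\sqrt3>9/2$. Insert $r\lambda-\Lambda_-\le2^N\lambda$ and $\Lambda_+-r\lambda\le3^N\lambda$ into (8). For every rational $\lambda\ge1/2$, we obtain two models with the same prior, the same $K$ and $K^Q=2^NK$ such that
$$\frac{\Lambda_-}{\lambda}\le3+C\lambda\Big(\frac49\Big)^N,\qquad \frac{\Lambda_+}{\lambda}\ge3^N\Big(1-C\lambda\Big(\frac23\Big)^N\Big),$$
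with an absolute constant $C$. If $\lambda=o((3/2)^N)$, a single zeta function is therefore compatible with asymptotically the whole range (5).

One might hope to recover $\Lambda$ by adding further divergences, such as the Bures distance or the Rényi divergences. The next example rules this out.

**Example IV.3 (All divergences agree).** Let $N\ge2$, and measure each qubit in an independent Haar-random basis. The operator $R$ is the same as in Example IV.2. Take the uniform prior on $|t|\le1/4$ and on $y_2,\dots,y_N\in\mathbb R^3$ with $1\le|y_i|\le2$. Let $T_i$ be the Pauli observable along $y_i/|y_i|$, and put
$$\sigma_1=2^{-N}\Big[I+t\big(4\cdot3^{(1-N)/2}\,Z\otimes I+Z\otimes T_2\otimes\dots\otimes T_N\big)\Big].$$
Define $\sigma_2$ on the same parameter set by replacing every $T_i$ with $Z$.

At each parameter, $\sigma_1$ and $\sigma_2$ are conjugate under a product of one-qubit unitaries, which fixes $\rho$ and only relabels the outcomes. Hence all unitarily invariant quantum divergences from $\rho$ agree pointwise, as do all $f$-divergences of the outcome laws from $P_\rho$. Both models have $\lambda=1/2$. Nevertheless, we prove in Appendix C.5 that
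$$\Lambda_1<2,\qquad \Lambda_2=\frac{3^N+48}{34}.\tag{9}$$
By (5), two models with equal RLCT cannot differ by a factor greater than $3^{N-1}$.

## V. Conclusion and open questions

For realizable full-rank models, the classical reduction of the learning curve to a zeta function survives exactly when the two Fisher metrics are proportional. Otherwise, the RLCT and the measurement penalty locate $\Lambda$ only within the interval of Theorem III.2, whose endpoints can differ by an exponential factor.

We have not found the exact endpoints when $\lambda$ or the multiplicities are small, and our sharpness result does not cover $\lambda<1/2$. It would also be useful to know where the tangent measures of specific architectures, such as quantum Boltzmann machines, place $\Lambda$ within the interval.

## References

[1] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory* (Cambridge University Press, 2009).

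[2] S. Watanabe, *Mathematical Theory of Bayesian Statistics* (Chapman and Hall/CRC, 2018).

[3] H. Yano, Y. Maeda, and N. Yamamoto, Statistical inference for quantum singular models, arXiv:2411.16396 (2024).

[4] H. Yano and N. Yamamoto, Quantum information criteria for model selection in quantum state estimation, J. Phys. A **56**, 405301 (2023).

[5] F. Komaki, Asymptotic properties of Bayesian predictive densities when the distributions of data and target variables are different, arXiv:1503.07643 (2015).

[6] K. Yamazaki, M. Kawanabe, S. Watanabe, M. Sugiyama, and K.-R. Müller, Asymptotic Bayesian generalization error when training and test distributions are different, in *Proceedings of ICML* (2007).

[7] N. Kariya, Resolving structure in singular Bayesian learning: Sample insertion, thermodynamic geometry, and higher-order response, arXiv:2612.41807.

[8] S. Watanabe and S. Amari, Learning coefficients of layered models when the true distribution mismatches the singularities, Neural Comput. **15**, 1013 (2003).

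[9] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[10] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. (Cambridge University Press, 1944), Chapter XV.

[11] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in Lecture Notes in Mathematics **1206** (Springer, 1986).

## Appendix A: Assumptions

**Definition A.1.** A *model* is a triple $(\Theta,\pi,\sigma)$ with the following properties.

1. The set $\Theta\subset\mathbb R^d$ is compact, is defined by finitely many analytic inequalities, and is the closure of its interior.
2. The prior density $\pi$ is smooth and positive on $\Theta$.
3. The map $\sigma$ is analytic near $\Theta$, and its values on $\Theta$ are full-rank states.
4. The set $\{\theta\in\Theta:\sigma(\theta)=\rho\}$ is nonempty and has measure zero.

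The convex hull of $\sigma(\Theta)$ is a compact set of full-rank states, so the remainders in (1) are uniform on it. Compactness also shows that $K$, $K^Q$ and $|\sigma-\rho|^2$ are comparable on $\Theta$. Thus $K$ and $K^Q$ have equal vanishing orders, and our models lie in the realizable class of [3] and satisfy its Assumption S2.

Since $\rho$ has full rank, there is a bounded score vector $\ell_x\in V$ with
$$\frac{dP_\sigma}{dP_\rho}(x)=1+\ell_x\cdot(\sigma-\rho),\qquad \mathbb E[\ell_X]=0,\qquad \mathbb E[\ell_X\ell_X^T]=I.$$
For $\sigma\in\sigma(\Theta)$, this ratio lies in a fixed compact subset of $(0,\infty)$.

## Appendix B: Mathematical tools

### 1. The tangent measure

We use the standard form obtained from Hironaka's theorem in [1, Chapter 6]. For some $\epsilon>0$, the prior restricted to $\{K\le\epsilon\}$ is a finite sum of images of measures $\phi(u)u^h\,du$ on $[0,1]^d$ under analytic maps $g$. Here $\phi$ is smooth and positive, and $K(g(u))$ is a positive multiple of $u^{2k}$. The RLCT is the minimum of $(h_i+1)/(2k_i)$ over all charts and indices. Its multiplicity $m$ is the largest number of indices attaining this minimum in one chart.

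Let $\mu_n$ be $n^\lambda(\log n)^{1-m}$ times the prior law of $\sqrt n(\sigma(\theta)-\rho)$.

**Lemma B.1.** *There is a finite nonzero measure $\gamma$, compactly supported in $V\setminus\{0\}$, such that for every continuous $f$ with Gaussian decay,*
$$\int f\,d\mu_n\longrightarrow\int f\,d\mu:=\int\!\!\int_0^\infty f(t\omega)\,t^{2\lambda-1}\,dt\,\gamma(d\omega).$$

*Proof.* Regions where $K$ is bounded below contribute exponentially little. In any remaining chart, $\sigma(g(u))-\rho$ is analytic and its norm is comparable to $u^k$. It therefore equals $u^ka(u)$, with $a$ analytic and nowhere zero.

Let $\lambda'$ be the minimum of $(h_i+1)/(2k_i)$ in this chart. Write $u=(x,y)$, where $x$ consists of the $m'$ coordinates attaining it, and split the multi-indices accordingly. Under $x^h\,dx$, the variable $s=x^k$ has density proportional to $s^{2\lambda'-1}(\log1/s)^{m'-1}$. Given $s$, the vector $(-k_i\log x_i)_i$ is uniform on the simplex with sum $\log1/s$. Hence $x\to0$ in probability as $s\to0$.

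Substitute $t=\sqrt n\,sy^k$. The chart integral of $f(\sqrt n(\sigma-\rho))$, multiplied by $n^{\lambda'}(\log n)^{1-m'}$, is a constant times
$$\int dy\,y^{h-2\lambda'k}\int_0^{\sqrt ny^k}t^{2\lambda'-1}\Big(\frac{\log(\sqrt ny^k/t)}{\log n}\Big)^{m'-1}\mathbb E\big[f(ta(x,y))\phi(x,y)\,\big|\,s\big]\,dt.$$
All exponents of $y$ exceed $-1$. The ratio of logarithms tends to $1/2$, and for $n\ge3$ it is at most $1+|\log t|$. By dominated convergence, the limit is a positive multiple of
$$\int dy\,y^{h-2\lambda'k}\phi(0,y)\int_0^\infty f(ta(0,y))\,t^{2\lambda'-1}\,dt.$$
Under the normalization of $\mu_n$, exactly the charts with $(\lambda',m')=(\lambda,m)$ survive. ∎

### 2. A uniform prior on a sphere

In this subsection $d\ge1$ is arbitrary, $\omega$ is uniform on the unit sphere of $\mathbb R^d$, and $\xi$ is standard Gaussian in $\mathbb R^d$. Put $\Phi(z)=\mathbb E[e^{z\omega_1}]$ and $A=\Phi'/\Phi$. For the uniform prior on the sphere of radius $s$, the posterior mean is $F\,\xi/|\xi|$, where $F=sA(s|\xi|)$. Define
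$$M^\circ(s)=\mathbb E[F^2],\qquad S^\circ(s)=\mathbb E[|\xi|F].$$

**Lemma B.2.** *The following hold, with constants independent of $d$ and $s$.*

1. *On $(0,\infty)$, $A$ is increasing, $A(z)/z$ is decreasing, and $0<A(z)\le\tanh(z/d)$.*
2. *$M^\circ$ increases continuously from $0$ to $\infty$, and $M^\circ(ts)\ge t^2M^\circ(s)$ for $t\ge1$.*
3. *$M^\circ+S^\circ=s^2$ and $\frac{d^2}{d+2}M^\circ\le(S^\circ)^2\le dM^\circ$.*
4. *$\|F\|_p\le C_p\sqrt{M^\circ}$ for $1\le p<\infty$, and $\big\||\xi|F\big\|_2\le CS^\circ$.*

*Proof.* (1) We have $A(0)=0$, and $A'$ is a positive variance. The Bessel product formula [10] reads $\Phi(z)=\prod_l(1+z^2/j_l^2)$, where the $j_l$ are the positive zeros of $J_{d/2-1}$. Thus $A(z)/z=\sum_l2/(j_l^2+z^2)$ is decreasing, and $A'\le A/z$. The equation $\Phi''+(d-1)\Phi'/z=\Phi$ gives
$$1-A^2=A'+(d-1)A/z\ge dA'.$$
Integration yields the last bound.

(2) This follows from the monotonicity of $A$ and dominated convergence.

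(3) By Gaussian integration by parts, $S^\circ$ is the expected trace of the posterior covariance, which is $s^2-M^\circ$. The upper bound is Cauchy–Schwarz.

For the lower bound, $F$ increases and $F/|\xi|$ decreases with $|\xi|$. Chebyshev's association inequality, applied first under the law tilted by $|\xi|$ and then under the original law, gives
$$M^\circ\,\mathbb E|\xi|\le S^\circ\,\mathbb EF,\qquad \mathbb EF\;\mathbb E|\xi|\le S^\circ.$$
Hence $(S^\circ)^2\ge(\mathbb E|\xi|)^2M^\circ$. Hölder's inequality gives $(\mathbb E|\xi|)^2\ge(\mathbb E|\xi|^2)^3/\mathbb E|\xi|^4=d^2/(d+2)$.

(4) Put $Y=|\xi|/\sqrt d$ and $F_0=sA(s\sqrt d)$. By item 1, $F_0\min(1,Y)\le F\le F_0\max(1,Y)$. Every moment of $Y$ is bounded uniformly in $d$, and $\Pr(Y\ge1/2)\ge3/16$ by the Paley–Zygmund inequality. Both claims follow. ∎

We also use the dimension-free Gaussian Poincaré inequality [11],
$$\|G-\mathbb EG\|_p\le C_p\big\||\nabla G|\big\|_p,\qquad 2\le p<\infty,\tag{B1}$$
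for Lipschitz functions $G$ of a standard Gaussian vector.

## Appendix C: Proof of main results

### 1. Proof of Theorem III.1

In this subsection, constants may depend on the model. Put
$$v=\sqrt n(\sigma(\theta)-\rho),\qquad \xi_n=\frac1{\sqrt n}\sum_i\ell_{X_i},\qquad I_n=\frac1n\sum_i\ell_{X_i}\ell_{X_i}^T.$$
The posterior of $v$ is proportional to $e^{L_n}d\mu_n$, where $L_n(v)=\sum_i\log(1+\ell_{X_i}\cdot v/\sqrt n)$.

By Hoeffding's inequality, the event $E_n=\{\|I_n-I\|\le n^{-1/4}\}$ fails with probability at most $Ce^{-c\sqrt n}$. The likelihood ratios lie in a compact subset of $(0,\infty)$. Therefore, on $E_n$ and for large $n$, we have throughout the support of $\mu_n$
$$\xi_n\cdot v-C|v|^2\le L_n(v)\le\xi_n\cdot v-c|v|^2,\tag{C1}$$
$$L_n(v)=\xi_n\cdot v-\tfrac12|v|^2+O\big(n^{-1/4}|v|^2+n^{-1/2}|v|^3\big).\tag{C2}$$

By Lemma B.1, the unit ball gives $\int e^{L_n}d\mu_n\ge c'e^{-|\xi_n|}$. If $|v|\ge1+4|\xi_n|/c$, then $L_n(v)+|\xi_n|\le-c|v|^2/2$. Using Lemma B.1 again, we obtain
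$$\mathbb E_\theta|v|^p\le C_p(1+|\xi_n|^p)\quad\text{on }E_n.$$
Off $E_n$ we use $|v|\le C\sqrt n$. Since every moment of $\xi_n$ is bounded, $\sup_n\mathbb E_{X^n}\mathbb E_\theta|v|^p<\infty$ for every $p$. The same argument gives $\langle|v|^p\rangle\le C_p(1+|\xi|^p)$.

Let $f$ be a polynomial and $B>0$. Uniformly on $E_n\cap\{|\xi_n|\le B\}$,
$$\int fe^{L_n}\,d\mu_n-\int fe^{\xi_n\cdot v-|v|^2/2}\,d\mu\longrightarrow0.$$
Indeed, (C1) controls the tails, (C2) controls bounded sets, and Lemma B.1 applies uniformly in $|\xi_n|\le B$ by equicontinuity. By the central limit theorem, $(\mathbb E_\theta[v],\mathbb E_\theta[vv^T])$ converges in law to $(\bar v,\langle vv^T\rangle)$. The moment bounds and (1) now give
$$n\,\mathbb E_{X^n}D(\rho\|\sigma_B)\to\tfrac12\operatorname{Tr}(RM),$$
$$n\,\mathbb E_{X^n}\mathbb E_\theta K\to\tfrac12\operatorname{Tr}(M+S),\qquad n\,\mathbb E_{X^n}\mathbb E_\theta K^Q\to\tfrac12\operatorname{Tr}[R(M+S)].$$

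The Jacobian of $\bar v$ with respect to $\xi$ is the posterior covariance, so Gaussian integration by parts gives $S=\mathbb E[\xi\bar v^T]$. Integration by parts in the radial variable of $\mu$ gives $\langle2\lambda+\xi\cdot v-|v|^2\rangle=0$. Taking expectations,
$$2\lambda+\operatorname{Tr}S-\operatorname{Tr}(M+S)=0.$$
This proves (4). It also shows that $\operatorname{Tr}(M+S)>0$, so (3) follows. Finally, (5) follows from $M\ge0$. ∎

### 2. Proof of Theorem III.2

Work in an orthonormal eigenbasis of $R$. Since $S\ge0$, Eq. (4) gives $0\le S_{ii}=\mathbb E[\xi_i\bar v_i]\le\sqrt{M_{ii}}$. By (3) and Cauchy–Schwarz,
$$2(r\lambda-\Lambda)=\sum_i(r_i-r)S_{ii}\le\sum_{r_i>r}(r_i-r)\sqrt{M_{ii}}\le\Big(H_-\sum_i(r_i-r_{\min})M_{ii}\Big)^{1/2}.$$
The last sum equals $2(\Lambda-r_{\min}\lambda)$, which proves (6). Similarly,
$$2(\Lambda-r\lambda)\le\sum_{r_i<r}(r-r_i)\sqrt{M_{ii}}\le\big(2H_+(r_{\max}\lambda-\Lambda)\big)^{1/2},$$
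which proves (7). ∎

### 3. Construction of the tangent measures

We first construct homogeneous measures for which $\Lambda=\frac12\operatorname{Tr}(RM)$ satisfies (8). The identities (4) apply to them, since their proof used only the form of $\mu$. In this subsection $\lambda\ge1/2$, and constants are absolute or depend only on a moment order $p$.

We treat both signs together. Let $r_*$ be $r_{\min}$ or $r_{\max}$, let $e_0$ be a unit eigenvector for $r_*$, and put $b=|r-r_*|$. Let $V_j$, $j\ge1$, be the eigenspaces whose eigenvalues lie strictly on the other side of $r$. Write $d_j=\dim V_j$, and let $a_j$ be the distance of the eigenvalue from $r$. The corresponding $H_-$ or $H_+$ is
$$H=\sum_j\frac{d_ja_j^2}{a_j+b}.$$

A subscript $j$ on the objects of Lemma B.2 refers to dimension $d_j$. For $\eta>0$, define radii $s_j$ and $s_0$ by
$$M_j^\circ(s_j)=\frac{\eta^2d_ja_j^2}{(a_j+b)^2},\qquad bs_0^2=\sum_ja_js_j^2.\tag{C3}$$
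We abbreviate $M_j^\circ=M_j^\circ(s_j)$ and $S_j^\circ=S_j^\circ(s_j)$. By Lemma B.2(2), we can choose $\eta$ so that
$$s_0^2+\sum_jM_j^\circ=2\lambda.\tag{C4}$$

Let $\omega=s_0e_0+\sum_js_j\omega_j$, where the $\omega_j$ are independent uniform unit vectors in $V_j$. By (C3), $\omega\cdot R\omega=r|\omega|^2$. Let $\mu$ be the image of $t^{2\lambda-1}dt\otimes\mathrm{Law}(\omega)$ under $(t,\omega)\mapsto t\omega$, with $t>0$.

Let $\xi_0$ and $\xi_j$ be the components of $\xi$ along $e_0$ and $V_j$. Given $t$, the posterior mean of $ts_j\omega_j$ is $F_j(t)\,\xi_j/|\xi_j|$, where
$$F_j(t)=ts_jA_j(ts_j|\xi_j|).$$
Expectations and norms involving the random variable $t$ refer to the joint law in which $\xi$ is standard Gaussian and $t$ is drawn from the posterior.

**Lemma C.1 (Concentration of the amplitude).** *For $1\le p<\infty$, we have $\|t-1\|_p\le C_p\lambda^{-1/2}$.*

*Proof.* The logarithm of the posterior density of $\log t$ has derivative, with respect to $\log t$,
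$$\Psi(t)=2\lambda+ts_0\xi_0-Q(t),\qquad Q(t)=t^2s_0^2+\sum_j\big(t^2s_j^2-|\xi_j|F_j(t)\big).$$
By Lemma B.2(1), $Q(t)/t^2$ is increasing in $t$. For deterministic $t$, Lemma B.2(3) gives
$$\Gamma(t):=\mathbb EQ(t)=t^2s_0^2+\sum_jM_j^\circ(ts_j).$$
Hence $\Gamma(1)=2\lambda$, and $\Gamma(t)\ge2\lambda t^2$ for $t\ge1$.

Since $zA_j'(z)\le A_j(z)$, we have $|\nabla_\xi Q(t)|^2\le4\sum_jF_j(t)^2$. Put $W(t)=ts_0|\xi_0|+|Q(t)-\Gamma(t)|$. For deterministic $t$, Eq. (B1), Minkowski's inequality and Lemma B.2(4) give
$$\|W(t)\|_p\le C_p\sqrt{\Gamma(t)}.\tag{C5}$$

We use one elementary fact. If $\Psi\le-\beta<0$ on $[t_1,\infty)$, then for $t_2\ge t_1$ the posterior mass of $[t_2,\infty)$ is at most $(t_1/t_2)^\beta$. This follows by translating the density of $\log t$. The symmetric statement holds for the lower tail.

*Upper tail.* Let $\epsilon>0$, $t_1=1+\epsilon$ and $\Gamma_1=\Gamma(t_1)$. Then
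$$\frac{\Gamma_1-2\lambda}{\sqrt{\Gamma_1}}\ge\sqrt{2\lambda}\,(t_1-t_1^{-1})\ge\sqrt{2\lambda}\,\epsilon.$$
By (C5), the event $W(t_1)\le(\Gamma_1-2\lambda)/2$ fails with probability at most $C_p(\lambda\epsilon^2)^{-p/2}$. On this event, for $u\ge1$,
$$\Psi(ut_1)\le u^2\big(2\lambda+W(t_1)-\Gamma_1\big)\le-\lambda\epsilon(2+\epsilon).$$
Since $\log\frac{1+2\epsilon}{1+\epsilon}\ge\frac{\epsilon}{1+2\epsilon}$, the posterior mass of $t\ge1+2\epsilon$ is then at most $e^{-\lambda\epsilon^2/2}$.

*Lower tail.* Let $0<\epsilon<1/2$. The event $W(1)\le\lambda\epsilon$ fails with probability at most $C_p(\lambda\epsilon^2)^{-p/2}$. On this event, for $t\le1-\epsilon$,
$$\Psi(t)\ge2\lambda(1-t^2)-W(1)\ge\lambda\epsilon.$$
The posterior mass of $t\le1-2\epsilon$ is then at most $e^{-\lambda\epsilon^2}$.

Thus $\Pr(|t-1|\ge2\epsilon)\le C_p(\lambda\epsilon^2)^{-p/2}$ for all $\epsilon>0$ and $p\ge2$. Integrating this tail bound with a larger exponent proves the lemma. ∎

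Let $M_j$ and $S_j$ be the traces of $M$ and $S$ over $V_j$. By the description of the posterior mean and (4),
$$M_j=\mathbb E\big[\langle F_j(t)\rangle^2\big],\qquad S_j=\mathbb E\big[|\xi_j|F_j(t)\big],\qquad M_j+S_j=s_j^2\,\mathbb E[t^2].$$
The part of the $j$th component that cancels in the Bayesian mean is measured by
$$U_j=s_j^2\,\mathbb E\big[\langle t\rangle^2\big]-M_j.$$

**Lemma C.2.** *We have $M_j\le(1+C\lambda^{-1/2})M_j^\circ$ and $U_j\ge\max\{c,1-C\lambda^{-1/2}\}\,S_j^\circ$.*

*Proof.* By Lemma B.2(1), the ratio $F_j(t)/F_j(1)$ lies between $t$ and $t^2$. Hence $|F_j(t)-F_j(1)|\le|t^2-1|F_j(1)$. Lemma C.1 and $\lambda\ge1/2$ give $\|t^2-1\|_p\le C_p\lambda^{-1/2}$. By Hölder's inequality and Lemma B.2(4),
$$\sqrt{M_j}\le\|F_j(t)\|_2\le(1+C\lambda^{-1/2})\sqrt{M_j^\circ},\qquad S_j\ge(1-C\lambda^{-1/2})S_j^\circ.$$
This proves the first claim.

Next,
$$U_j=S_j-s_j^2\,\mathbb E\big[\langle t^2\rangle-\langle t\rangle^2\big]\ge S_j-Cs_j^2/\lambda.$$
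We have $M_j^\circ\le2\lambda$ by (C4), and $M_j^\circ\le3(S_j^\circ)^2$ by Lemma B.2(3). Thus $s_j^2=M_j^\circ+S_j^\circ\le C\sqrt\lambda\,S_j^\circ$, and so $U_j\ge(1-C\lambda^{-1/2})S_j^\circ$.

It remains to prove $U_j\ge cS_j^\circ$ when $\lambda$ is below an absolute constant. By (4), Jensen's inequality, Lemma B.2(4) and (C4),
$$2\lambda=\mathbb E|\bar v|^2\le\mathbb E\Big[\max(t^2,t^4)\Big(s_0^2+\sum_jF_j(1)^2\Big)\Big]\le C\lambda\,\big(\mathbb E[t^4+t^8]\big)^{1/2}.$$
Every moment of $t$ is bounded, so Cauchy–Schwarz gives $\mathbb E[t^4+t^8]\le C(\mathbb Et)^{1/2}$. Therefore $\mathbb Et\ge c_1>0$.

For bounded $\lambda$, Lemma B.2(3) gives $s_j^2\le2\lambda+\sqrt{2\lambda d_j}\le Cd_j$. Hence $Y=ts_j|\xi_j|/d_j$ satisfies $\mathbb E[tY]\le C_1$. Write $A_j$ for $A_j(ts_j|\xi_j|)$, which is at most $\tanh Y$. With $B=2C_1/c_1$,
$$\mathbb E[t(1-A_j)]\ge(1-\tanh B)\big(\mathbb Et-\mathbb E[tY]/B\big)\ge c.$$
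Finally,
$$U_j=s_j^2\,\mathbb E\big[\langle t(1-A_j)\rangle\langle t(1+A_j)\rangle\big]\ge s_j^2\big(\mathbb E[t(1-A_j)]\big)^2\ge cs_j^2\ge cS_j^\circ.\qquad∎$$

We now verify (8). The entry of $M$ along $e_0$ is $M_0=s_0^2\,\mathbb E[\langle t\rangle^2]$. By $\operatorname{Tr}M=2\lambda$ and (C3), twice the signed displacement of $\Lambda$ from $r\lambda$ toward $r_*\lambda$ is
$$bM_0-\sum_ja_jM_j=\sum_ja_jU_j>0.$$
Also, $2|\Lambda-r_*\lambda|=\sum_j(a_j+b)M_j$. From (C3) and Lemma B.2(3),
$$\sum_ja_jS_j^\circ\ge\sqrt{\frac{d_*}{d_*+2}}\;\eta H,\qquad \sum_j(a_j+b)M_j^\circ=\eta^2H.$$
Applying Lemma C.2 and eliminating $\eta$ gives
$$2(\Lambda-r\lambda)^2\ge\frac{d_*}{d_*+2}\cdot\frac{\max\{c,1-C\lambda^{-1/2}\}^2}{1+C\lambda^{-1/2}}\;H\,|\Lambda-r_*\lambda|.$$
After adjusting the absolute constants, this is (8).

### 4. Realization by models and proof of Theorem III.3

Write $\lambda=\alpha/(4\beta)$ with positive integers $\alpha,\beta$. Let $\Theta$ be the product of the unit ball $\{z\in\mathbb R^\alpha:|z|\le1\}$ and one shell $\{1\le|y_j|\le2\}$ in each eigenspace of $R$. Take the uniform prior. The vectors $\omega_j=y_j/|y_j|$ are independent and uniform. For $t_0>0$, the polynomial $t=t_0|z|^{2\beta}$ is independent of them and has density proportional to $t^{2\lambda-1}$ on $[0,t_0]$.

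For either sign, let $w(y)=\omega/|\omega|$, with $\omega$ as in Appendix C.3. The norm $|\omega|$ is constant, and $w\cdot Rw=r$. Moreover, $w$ is not an eigenvector of $R$, because it has nonzero components in different eigenspaces.

Put $a=w+x_1w+x_2Rw$, and consider the equations
$$t^{-2}\,\mathrm{KL}(P_\rho\|P_{\rho+ta})=\tfrac12,\qquad t^{-2}D(\rho\|\rho+ta)=\tfrac r2.$$
By (1), their left sides extend analytically to $t=0$, where they equal $|a|^2/2$ and $a\cdot Ra/2$. At $t=0$, the point $x=0$ is a solution. The Jacobian in $x$ there is the Gram matrix of $w$ and $Rw$, which is invertible. The analytic implicit function theorem, local uniqueness and compactness give an analytic solution $x(t,y)$ for all $y$ and all small $|t|$, with $x(0,y)=0$.

Choose one sufficiently small $t_0$ for both signs, and set $\sigma_\pm=\rho+t\,a(t,y)$. These are models in the sense of Definition A.1, and both satisfy exactly
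$$K=t^2/2,\qquad K^Q=rt^2/2,\qquad \zeta(z_1,z_2)=\frac{\lambda\,r^{z_2}(t_0^2/2)^{z_1+z_2}}{\lambda+z_1+z_2}.$$
Since $a(0,y)=w(y)$, rescaling $t$ shows that their tangent measures $\mu_\pm$ are positive multiples of those in Appendix C.3. Theorem III.1 therefore gives (8).

For intermediate values, use $\sigma_-$ on $\Theta\times[0,1]$ and $\sigma_+$ on $\Theta\times[2,3]$, with uniform priors of total masses $p$ and $1-p$. The zeta function is unchanged, and the tangent measure is $p\mu_-+(1-p)\mu_+$. Its posterior mean is a convex combination of the two posterior means, with weights continuous in $p\in[0,1]$. By dominated convergence, $\Lambda$ is continuous in $p$, so it takes every value between $\Lambda_-$ and $\Lambda_+$. ∎

### 5. Proof of Eq. (9)

In the Fisher norm, the two terms multiplying $t$ in Example IV.3 have lengths in the ratio $4:1$. Hence each tangent measure is, up to a constant, the image of Lebesgue measure in $t\in\mathbb R$ and the law of $w$ under $(t,w)\mapsto t(e_0+w/4)$. Here $e_0$ is a unit vector with $Re_0=3e_0$, and $w$ is a unit vector in a subspace $V'$ of dimension $3^{N-1}$ on which $R=3^N$. In particular, $\lambda=1/2$.

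For $\sigma_2$ the vector $w$ is fixed. Then $M$ is supported on one line and has trace one, so $\Lambda_2=\frac12(16\cdot3+3^N)/17$.

For $\sigma_1$, the vector $w$ is a tensor product of $N-1$ independent uniform unit vectors in $\mathbb R^3$. Its law is symmetric, and an independent copy $w'$ satisfies $\mathbb E(w\cdot w')^2=3^{1-N}$. Let $\xi'$ and $\bar v'$ denote the components in $V'$. Jensen's inequality gives $\mathbb E_w[e^{t\xi'\cdot w/4}]\ge1$. Using this in the denominator of the posterior, we obtain
$$|\bar v'|\le\mathbb E_\tau\Big|\frac\tau4\,\mathbb E_w\big[we^{\tau\xi'\cdot w/4}\big]\Big|,$$
where, given $\xi$, the variable $\tau$ is normal with mean $16\xi_0/17$ and variance $16/17$. Unconditionally, $\tau$ is centered normal with variance less than $2$, and it is independent of $\xi'$.

For fixed $u\in\mathbb R$, the symmetry of $w\cdot w'\in[-1,1]$ gives
$$\mathbb E_{\xi'}\big|\mathbb E_w[we^{u\xi'\cdot w}]\big|^2=e^{u^2}\,\mathbb E\big[(w\cdot w')\sinh(u^2\,w\cdot w')\big]\le\tfrac12e^{2u^2}3^{1-N}.$$
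Consequently,
$$\mathbb E|\bar v'|^2\le\frac{3^{1-N}}{32}\,\mathbb E\big[\tau^2e^{\tau^2/8}\big]\le\frac{\sqrt2}{8}\,3^{1-N}.$$
Since $\operatorname{Tr}M=1$, we conclude that $2\Lambda_1\le3+3^N\,\mathbb E|\bar v'|^2\le3+3\sqrt2/8<4$. ∎
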